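# Convergence and dynamics of Newton's method for real quadratic systems with missing roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two conjugate non-real roots of a real quadratic system span a real line, the ghost line, which Newton's method leaves invariant. We ask when this line traps a set of starting points of positive measure. For simple roots, in any dimension, we prove that it does if the Jacobian determinant, restricted to the complex line through the two roots, has no zero in an explicit lens apart from a simple zero at their midpoint. For two equations we prove that this condition is also necessary, borderline case included. We then determine the fate of almost every orbit for planar systems that have a simple non-real root and whose pencil contains only hyperbolas. These systems reduce to $x^2-y^2+2py=1$, $(x+q)y=0$ with $p^2+q^2<1$, and Newton's method finds a root from almost every starting point if and only if $4p^2+3q^2\le 3$. For the remaining parameters it converges on an open dense set whose complement has positive area.

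**keywords:** Nonlinear systems, Newton's method, general convergence, ghost lines, basins of attraction, dynamics.

## 1 Introduction

Iterative methods for a nonlinear system $F(x)=0$ are often compared by drawing their basins of attraction. Hueso, Martínez and Teruel [1] do this in the real plane, for Newton's method and some methods of Jarratt's type. They describe their test problem as two hyperbolas, with the axes of one parallel to the asymptotes of the other. With four real roots they observe convergence from nearly every point, and they leave missing roots for later study. This suggests a question: when two intersections have become non-real, for exactly which hyperbolas does Newton's method still converge almost everywhere?

Newton's method for two quadratic equations has been studied over the reals in [2, 3] and over the complex numbers in [4, 5]. Hubbard and Papadopol [4] show that the line through two roots is invariant. They also study the transverse behavior and the invariant manifolds of a circle in that line on which angles are doubled. For conjugate roots this circle is a real line, which De Leo [3] calls a *ghost line* and explores numerically. His conjecture on almost everywhere convergence [6] concerns systems with only real roots, which we do not treat.

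For smooth maps it is well known that negative transverse Lyapunov exponents can give an invariant manifold a basin of positive measure, possibly with empty interior [7, 8]. We claim no novelty for this mechanism or for the planar transverse exponent. However, Newton's map can have points of indeterminacy on the ghost line. Moreover, an exponent decides nothing when it vanishes, and it says nothing about orbits far from the line.

In this work we give an explicit condition, valid in every dimension, under which the ghost line of a simple root traps a set of positive measure. We prove that it is necessary in the plane. For planar systems whose pencil contains only hyperbolas we show that, up to a null set, the ghost line is the only cause of failure, and this answers the question above. To our knowledge, no exact criterion for almost everywhere convergence was available on an open family of quadratic systems with missing roots.

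Section 2 proves the sufficient condition and section 3 its necessity in the plane. Section 4 gives examples, section 5 determines the global dynamics for two hyperbolas, and section 6 contains the conclusions.

## 2 Ghost lines in any dimension

Let $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, have components of degree at most two. Let $Q$ be its homogeneous quadratic part and $N(x)=x-F'(x)^{-1}F(x)$ its Newton map. With $u=x-N(x)$ one has

$$F(N(x))=Q(u),\qquad N'(x)=F'(x)^{-1}Q'(u).\tag{1}$$

Let $\zeta_1+i\zeta_2$ be a simple non-real root. Its ghost line is $L=\{\zeta_1+s\zeta_2:s\in\mathbb R\}$. We say that $L$ *traps* $x_0$ if the orbit $x_k=N^k(x_0)$ is defined for all $k$ and

$$\frac{\operatorname{dist}(x_k,L)}{1+|x_k|}\longrightarrow0.$$

On $L$ we have $F=(s^2+1)v$ with $v\neq0$, so a trapped orbit does not converge to a root.

Newton's method is unaffected by affine changes of the unknowns and linear changes of the equations. We may therefore write $x=(s,\xi)\in\mathbb R\times\mathbb R^{n-1}$, $L=\{\xi=0\}$ and

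$$F(s,\xi)=\big(s^2+1+(b_0+sb_1)\cdot\xi+Q_0(\xi),\ (sP-R)\xi+Q_1(\xi)\big),\tag{2}$$

where $P,R$ are matrices and $Q_0,Q_1$ are homogeneous quadratic. Up to a constant factor,

$$D(s)=\frac{\det F'(\zeta_1+s\zeta_2)}{s}$$

equals $\det(sP-R)$. It is a polynomial of degree at most $n-1$, and it is nonzero because the root is simple.

Near the closure of $L$ in $\mathbb{RP}^n$ we use the coordinates

$$s=\cot\theta,\qquad \xi=\eta/\sin\theta,\qquad(\theta,\eta)\sim(\theta+\pi,-\eta).$$

Trapping then means $\eta_k\to0$. Let $\widehat F$ be the symmetric bilinear map with $F(x)=\widehat F((x,1),(x,1))$, and put $X=(\cos\theta,\eta,\sin\theta)$. The Newton equation $F(x)+F'(x)(x'-x)=0$ becomes, with an auxiliary unknown $w$,

$$\sin\theta'=w\sin\theta,\qquad 2\widehat F(X,X')=w\widehat F(X,X).\tag{3}$$

We will also use the following instance of Jensen's formula, valid for $\lambda\in\mathbb C$:

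$$\chi(\lambda):=\frac1\pi\int_0^\pi\log|\cos\theta-\lambda\sin\theta|\,d\theta=\log\frac{\max(|\lambda-i|,|\lambda+i|)}2.\tag{4}$$

Thus $\chi\le0$ exactly on the lens

$$\Lambda=\{\lambda\in\mathbb C:\ |\lambda-i|\le2,\ |\lambda+i|\le2\}.$$

**Theorem 1** *Let $L$ be the ghost line of a simple non-real root of a real quadratic system in $\mathbb R^n$. If $D$ has no zero in $\Lambda$, then $\operatorname{dist}(x_k,L)\to0$ exponentially fast for a set of starting points of positive Lebesgue measure.*

**Proof:** *Step 1: the map near the line.* Put $M(\theta)=P\cos\theta-R\sin\theta$. Equations (3) are homogeneous in $(X',w)$, so we may look for $X'=(\sigma,\nu,w\sin\theta)$ with the normalization

$$\sigma\cos2\theta+w\sin\theta\sin2\theta=1.$$

This gives a square linear system in $(\sigma,\nu,w)$. At $\eta=0$ its other equations are

$$2\sigma\cos\theta-w\cos2\theta+(b_0\sin\theta+b_1\cos\theta)\cdot\nu=0,\qquad M(\theta)\nu=0.$$

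There its determinant is $\pm\det M(\theta)$ and its solution is $(\cos2\theta,0,2\cos\theta)$. We recover the next iterate from

$$\theta'=2\theta+\arctan(w\sin\theta\cos2\theta-\sigma\sin2\theta),\qquad\eta'=\nu\cos(\theta'-2\theta).$$

To first order in $\eta$, the last $n-1$ equations of (3) read

$$M(\theta)\eta'=\big(2\cos\theta\,M(\theta)-M(2\theta)\big)\eta=P\eta.$$

Hence, where $\det M(\theta)\ne0$, Newton's map lifts to

$$T(\theta,\eta)=\big(2\theta+O(|\eta|),\ B(\theta)\eta+O(|\eta|^2)\big),\qquad B(\theta)=M(\theta)^{-1}P.$$

Let $\Sigma$ consist of $\pi\mathbb Z$ and the real zeros of $\det M$. These zeros have finite order. By Cramer's rule, $T$ is holomorphic on a complex neighborhood of $(\varphi,0)$, $\varphi\in\mathbb R\setminus\Sigma$, whose radius is a constant times a power of $\operatorname{dist}(\varphi,\Sigma)$. The constants in the error terms are bounded there by a constant times a negative power of this distance.

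*Step 2: transverse contraction.* Since $0\in\Lambda$, the matrix $R$ is invertible. With $H=R^{-1}P$ we have

$$B(\theta)=(H\cos\theta-I\sin\theta)^{-1}H.$$

The nonzero eigenvalues of $H$ are the numbers $1/\lambda$ with $D(\lambda)=0$. Put $B_m(\varphi)=B(2^{m-1}\varphi)\cdots B(\varphi)$. On the generalized kernel of $H$ this product vanishes for $m\ge n$. On the generalized eigenspace of $1/\lambda$,

$$B(\theta)=\frac{I+E(\theta)}{\cos\theta-\lambda\sin\theta},$$

where $E(\theta)$ is a polynomial without constant term in a fixed nilpotent matrix. The product of the factors $I+E(2^j\varphi)$, $j<m$, has norm at most $(1+m\max_{j<m}\|E(2^j\varphi)\|)^n$. This is $e^{o(m)}$ for almost every $\varphi$, because $\log^+\|E\|$ is integrable.

Doubling modulo $\pi$ is ergodic, and $\chi(\lambda)>0$ at every zero of $D$. Birkhoff's theorem therefore gives $\limsup m^{-1}\log\|B_m(\varphi)\|<0$ almost everywhere. Since $\log^+\|B\|$ is integrable, Kingman's theorem [9] says that $m^{-1}\log\|B_m\|$ converges almost everywhere to the limit of its mean values in $[-\infty,\infty)$. So we can fix $m$ and then $\tau>0$ such that

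$$b(\varphi)=\|B_m(\varphi)\|+\tau\quad\text{satisfies}\quad\int_0^\pi\log b<0.$$

Put $h=2^m$, and let $d(\varphi)$ be the distance from $\varphi$ to $\bigcup_{0\le j<m}2^{-j}\Sigma$. By Step 1 and Cauchy's estimates there is a radius $r(\varphi)=c\,d(\varphi)^K\le d(\varphi)/(4h)$ with the following property. For complex $|\theta-\varphi|\le r(\varphi)$ and $|\eta|\le r(\varphi)$, the iterates $(\theta^{(j)},\eta^{(j)})=T^j(\theta,\eta)$, $0\le j\le m$, are holomorphic and

$$|\theta^{(j)}-2^j\theta|+|\eta^{(j)}|\le\frac{|\eta|}{r(\varphi)},\qquad|\eta^{(m)}|\le b(\varphi)|\eta|.\tag{5}$$

Write $\varphi_k=h^k\varphi$. Both $\log b$ and $\log r$ are integrable. By Birkhoff's theorem there are $\kappa>0$, $C_0\ge1$ and a set $G\subset[0,\pi]$ of positive measure such that, for $\varphi\in G$ and $k\ge0$,

$$\prod_{j<k}b(\varphi_j)\le C_0e^{-4\kappa k},\qquad r(\varphi_k)\ge r_k:=e^{-\kappa k}/C_0.$$

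*Step 3: shadowing.* Choose $\delta>0$ so that the numbers $\varepsilon_k=\delta C_0^3e^{-2\kappa k}$ have sum at most $1/8$. Fix a real $\eta_0$ with $|\eta_0|\le\delta$, and put

$$(\theta_k,\eta_k)=T^{mk}(\theta,\eta_0),\qquad e_k(\theta)=\theta_{k+1}-h\theta_k.$$

Say that a complex $\theta$ *follows* $\varphi\in G$ up to time $k$ if $|\theta_j-\varphi_j|\le r_j$ for $j\le k$. In that case (5) gives, by induction,

$$|\eta_j|\le\delta C_0e^{-4\kappa j}=\varepsilon_jr_j^2,\qquad|e_j|\le\varepsilon_jr_j\qquad(j\le k).\tag{6}$$

We have $(h-\varepsilon_k)r_k\ge r_{k+1}$. The intermediate value theorem therefore gives nested compact real intervals $I_k$ that follow $\varphi$ up to time $k$ and satisfy $\theta_k(I_k)=[\varphi_k-r_k,\varphi_k+r_k]$. Choose $\theta^*\in\bigcap I_k$. Summing the errors, we get

$$\varphi=\theta^*+\sum_{j\ge0}h^{-j-1}e_j(\theta^*),\qquad|\theta_k(\theta^*)-\varphi_k|\le r_k/8.\tag{7}$$

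By (5), (6) and $r_k\le d(\varphi_k)/(4h)$, the iterates $T^j(\theta^*,\eta_0)$ with $mk\le j<m(k+1)$ satisfy $|\sin\theta|\ge r_k$ and $|\eta|\le\varepsilon_kr_k$. They are thus finite points with $|\xi|\le\varepsilon_k$. Each is the unique solution of the Newton equation at its predecessor, so they form a Newton orbit that approaches $L$ exponentially fast.

*Step 4: measure.* We claim that the disc $D_k=\{|\theta-\theta^*|\le h^{-k}r_k/4\}$ follows $\varphi$ up to time $k$. For $k=0$ this follows from (7). If it holds for all $j\le k$, then (6) and Schwarz's lemma give

$$|e_j(\theta)-e_j(\theta^*)|\le8\varepsilon_jh^j|\theta-\theta^*|\qquad(\theta\in D_j).\tag{8}$$

On $D_{k+1}$ we obtain

$$|\theta_{k+1}(\theta)-\theta_{k+1}(\theta^*)|\le2h^{k+1}|\theta-\theta^*|\le r_{k+1}/2,$$

which together with (7) proves the claim.

Let $\tilde\theta^*$ correspond to another $\tilde\varphi\in G$. The inequality in (8) holds at $\theta=\tilde\theta^*$ for every $j$, since it follows directly from (6) when $\tilde\theta^*\notin D_j$. By (7),

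$$|\varphi-\tilde\varphi|\le2|\theta^*-\tilde\theta^*|.$$

So for every $|\eta_0|\le\delta$ the points $\theta^*$ form a set of outer measure at least $|G|/2$. The set of exponentially trapped points is Borel, and Fubini's theorem finishes the proof. □

Since $\Lambda$ is compact, the hypothesis of Theorem 1 persists under small changes of the coefficients of $F$.

## 3 Sharpness in the plane

For $n=2$ the polynomial $D$ is either constant or has a single real zero. We have $\Lambda\cap\mathbb R=[-\sqrt3,\sqrt3]$, and the transverse exponent vanishes at the two endpoints. There we use an occupation time argument, in the spirit of the recurrence of cocycles with zero mean [10].

**Theorem 2** *Let $L$ be the ghost line of a simple non-real root of a real quadratic system in $\mathbb R^2$. The set trapped by $L$ has positive area if and only if $D$ has no zero in $[-\sqrt3,\sqrt3]$.*

**Proof:** One implication is Theorem 1. For the other, suppose that $D(a)=0$ with $|a|\le\sqrt3$. We may take the second component of (2) to be $\xi(s-a+c\xi)$, so that $M(\theta)=\cos\theta-a\sin\theta$.

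*Step 1: inverse branches.* Put $l=M(\theta)+c\eta$ and $l'=M(\theta')+c\eta'$. The last equation of (3) is

$$\eta\,(wl-l')=\eta'l.\tag{9}$$

At $\eta=\eta'=0$ the other two are

$$w\sin\theta-\sin\theta'=0,\qquad2\cos(\theta'-\theta)-w=0.$$

They force $\theta'\equiv2\theta\pmod\pi$, and we choose representatives with $\theta'=2\theta$ and $w=2\cos\theta$. Their Jacobian with respect to $(\theta,w)$ is then $-2$, and $wl-l'=1$. The implicit function theorem gives an analytic inverse branch

$$g(\theta',\eta')=\big(\theta'/2+O(\eta'),\ \mu(\theta',\eta')\,\eta'\big),\qquad\mu=\frac l{wl-l'},\qquad\mu(\theta',0)=M(\theta'/2).$$

Let $U=\{|\eta|<\delta\}$, with $\delta<1$ small. The two representatives $(\theta',\eta')$ and $(\theta'+\pi,-\eta')$ of a point $y\in U$ give two points $g_\pm(y)$. By compactness, every preimage of $y$ in $U$ is one of them.

Near $\eta'=0$ the function $\mu$ vanishes to first order along smooth curves. On such a curve $\eta=l=0$, so $g$ is constant there and $\det g'=0$. Hence $\det g'/\mu$ is analytic, and it equals $1/2$ at $\eta'=0$. With respect to the measure

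$$d\mathsf m=\frac{d\theta\,d\eta}{|\eta|},$$

the two branches therefore have Jacobians $j_\pm=\frac12+O(|\eta'|)$.

For $\psi\ge0$ on $U$, extended by zero, put $\mathcal L\psi=\sum_\pm j_\pm\,\psi\circ g_\pm$ on $U$. Let $U_k$ be the set of points whose iterates $x_0,\dots,x_k$ lie in $U$. A change of variables gives, for $\phi\ge0$,

$$\int_{U_k}(\phi\circ N^k)\,\psi\,d\mathsf m=\int_U\phi\,\mathcal L^k\psi\,d\mathsf m.\tag{10}$$

Also, $N$ is rational and $\det N'\not\equiv0$, so preimages of null sets are null. Every trapped orbit eventually stays in $U$. It thus suffices to consider orbits that start and stay in $U$, for a $\delta$ of our choice.

*Step 2: a moment bound.* For every $\varepsilon>0$ there are $\gamma,\delta,C>0$ such that

$$\mathcal L^k|\eta|^\gamma\le Ce^{\gamma(\chi(a)+\varepsilon)k}|\eta|^\gamma\qquad(k\ge0).\tag{11}$$

To see this, choose $\tau>0$ so that the continuous function $f=\log(|M|+\tau)$ has mean less than $\chi(a)+\varepsilon/3$. Put $S_m(\theta)=\sum_{j<m}f(2^j\theta)$. The average of $S_m$ over the $2^m$ solutions of $2^m\theta\equiv\theta'\pmod\pi$ is a sum of Riemann averages of $f$, with $2,4,\dots,2^m$ nodes. For some large $m$ it is therefore at most $m(\chi(a)+\varepsilon/2)$ for all $\theta'$. Expanding in $\gamma$, we get for small $\gamma>0$

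$$\max_{\theta'}\ 2^{-m}\sum_{2^m\theta\equiv\theta'}e^{\gamma S_m(\theta)}<e^{\gamma(\chi(a)+\varepsilon)m}.$$

By continuity of $j_\pm$ and $\mu$, it follows that $\mathcal L^m|\eta|^\gamma\le e^{\gamma(\chi(a)+\varepsilon)m}|\eta|^\gamma$ for small $\delta$. Iterating gives (11).

The measure $|\eta|^\gamma d\mathsf m$ is finite on $U$. If $|a|<\sqrt3$, take $\varepsilon<-\chi(a)$. Then (10) and (11) show that $\bigcap U_k$ is null, which proves the theorem in this case.

*Step 3: the borderline.* Let $|a|=\sqrt3$, so that $\chi(a)=0$. After reversing $s$ we may assume $a=\sqrt3$. By (10) and (11), the set of points of $U_k$ with $|\eta_k|<e^{-2\varepsilon k}$ has $|\eta|^\gamma d\mathsf m$ measure $O(e^{-\gamma\varepsilon k})$. Since $\varepsilon$ is arbitrary, the Borel–Cantelli lemma gives

$$k^{-1}\log|\eta_k|\longrightarrow0\quad\text{for almost every trapped orbit.}\tag{12}$$

Now $M(\theta)=2\cos(\theta+\pi/3)$, and

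$$V(\theta'):=\frac12\sum_{2\theta\equiv\theta'}|M(\theta)|=\Big|\cos\Big(\frac{\theta'}2+\frac\pi3\Big)\Big|+\Big|\sin\Big(\frac{\theta'}2+\frac\pi3\Big)\Big|\ge1.$$

Equality holds only at $\theta'\equiv\pi/3$, which is not fixed by doubling. Hence the continuous function $\frac12\sum_{2\theta\equiv\theta'}|M(\theta)|V(\theta)$ is everywhere greater than $1$.

Let $\mathcal L_0$ be defined like $\mathcal L$, but without discarding the preimages outside $U$. By the preceding inequality there are $C_1,\kappa>0$ such that, for small $|\eta|$,

$$\mathcal L_0^21\le1+C_1|\eta|,\qquad\mathcal L_0^2|\eta|\ge(1+\kappa)|\eta|.$$

Put $\psi=1-(C_1+1)|\eta|/\kappa$. Take $\delta$ so small that $\psi\ge0$ on $U$ and on its images under two successive inverse branches. Then

$$\mathcal L^2\psi\le\mathcal L_0^2\psi\le\psi-|\eta|\quad\text{on }U,$$

and telescoping gives $\sum_k\mathcal L^{2k}|\eta|\le1$.

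Let $Z$ be the set of trapped points in $\bigcap U_k$. For $t>0$ let $n_t(x)$ be the number of indices $k$ with $|\eta_{2k}|\ge e^{-t}$. By (10),

$$\int_Zn_t\,|\eta|\,d\mathsf m\le\mathsf m\big(U\cap\{|\eta|\ge e^{-t}\}\big)\le2\pi t.$$

On the other hand, (12) implies $n_t/t\to\infty$ almost everywhere on $Z$. By Fatou's lemma, $Z$ is null. □

## 4 Examples

We first move one of the hyperbolas in the equations printed in [1]:

$$(x-d)^2-16y^2=1,\qquad x^2-y^2=1.$$

The abscissas of the roots satisfy $15x^2+2dx-d^2-15=0$. For $0<d<2$ one of them is less than $-1$ and gives two real roots. The other, $x_+$, lies in $(0,1)$ and gives the ghost line $x=x_+$. Since $\det F'=4y(15x+d)$, the polynomial $D$ is constant. Newton's method therefore fails on a set of positive area, for this system and for all nearby quadratic systems.

For the parabolas $y=x^2$, $x=y^2$ studied in [2, 3], the ghost line is $x+y=-1$. On it, $\det F'$ is proportional to $s^2$. Hence $D(0)=0$, and by Theorem 2 the trapped set is null.

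Finally, consider the eigenvalue problem of a real matrix $A$ of any size,

$$F(x,\lambda)=(Ax-\lambda x,\ c^Tx-1),$$

with $c$ real. Let $\mu$ be a simple non-real eigenvalue with an eigenvector $v$ such that $c^Tv=1$, and let $\lambda_j$ be the eigenvalues other than $\mu,\bar\mu$. At the point $(x,\lambda)=t(v,\mu)+(1-t)(\bar v,\bar\mu)$ we have

$$\det F'=\det(A-\lambda I)\Big(\frac t{\mu-\lambda}+\frac{1-t}{\bar\mu-\lambda}\Big)=(\mu+\bar\mu-2\lambda)\prod_j(\lambda_j-\lambda).$$

By Theorem 1, the real Newton iteration fails on a set of positive measure whenever

$$\max(|\lambda_j-\mu|,|\lambda_j-\bar\mu|)>|\mu-\bar\mu|\quad\text{for all }j.$$

This condition does not involve $c$, and it allows any number of real eigenvalues.

## 5 Dynamics for two hyperbolas

We say that a planar quadratic system is of *hyperbolic type* if every nontrivial linear combination of its equations has an indefinite quadratic part. This is one of the two generic types in [3]. It includes any two hyperbolas with the axes of one parallel to the asymptotes of the other, since their quadratic parts can be written as $xy$ and $x^2-cy^2$ with $c>0$. This is the configuration described in words in [1], although the equations printed there have parallel axes.

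A system of hyperbolic type with a simple non-real root is equivalent to

$$\left.\begin{aligned}x^2-y^2+2py&=1\\(x+q)\,y&=0\end{aligned}\right\}\qquad p^2+q^2<1.\tag{13}$$

Indeed, its quadratic parts form a plane $\{S:\operatorname{tr}(SS_0)=0\}$ of symmetric matrices. This plane contains no matrix $vv^T\ne0$, so $S_0$ is definite. Hence in suitable coordinates the quadratic parts are traceless and the ghost line is vertical. After a translation, the combination of the equations that vanishes on this line is $(x+q)y$. Another combination has quadratic part $x^2-y^2$ and is negative on the ghost line. It therefore has two zeros on the $x$ axis, which we move to $\pm1$ by a translation and a dilation. The absence of real roots on $x=-q$ means $p^2+q^2<1$.

The real roots of (13) are $(\pm1,0)$. The first part of the next proof uses the classical fact that a strictly subinvariant measure makes orbits transient [11]. The main point is to find such a measure.

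**Theorem 3** *For Newton's method applied to (13), the following statements hold.*

*(i) Almost every orbit converges to a real root or is trapped by the ghost line $x=-q$.*

*(ii) Almost every orbit converges to a real root if and only if $4p^2+3q^2\le3$.*

*(iii) The union of the basins of the two real roots is open and dense. In particular, its boundary has positive area when $4p^2+3q^2>3$.*

**Proof:** Put $J=x^2+y^2+qx-py$. Solving the Newton equations gives

$$N(x,y)=\frac{\big(x(x^2+y^2+1)+q(x^2-y^2+1)-2pxy,\ \ y(x^2+y^2-1)\big)}{2J}.\tag{14}$$

The set $J=0$ lies inside the unit circle. So the numerators and the denominator vanish together only at $A=(-q,0)$, where the ghost line $L$ crosses the $x$ axis $\ell$. Thus $N$ extends continuously to $\mathbb{RP}^2\setminus\{A\}$. It fixes every point at infinity, and $N(z)=z/2+O(1)$ for large $z=x+iy$. On $\ell$ it is the map $x\mapsto(x^2+1)/(2x)$.

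*Step 1: a subinvariant density.* With $\beta=(-q+ip)/2$, system (13) is equivalent to

$$F(z)=z^2-1-2\beta z+2\beta\bar z=0.$$

We have $F'(z)v=2\big((z-\beta)v+\beta\bar v\big)$ and $\det F'=4J$. The Newton step is

$$u=\frac W{2J},\qquad W=\overline{(z-\beta)}\,F-\beta\overline F.$$

For $z'=N(z)$, formulas (1) give

$$F(z')=u^2,\qquad\det N'(z)=|u|^2/J(z).\tag{15}$$

So a finite point $z'$ has at most the two preimages $z'\pm\sqrt{F(z')}$. Preimages of null sets are null, and almost every orbit is defined for all time.

Let $\Delta=\operatorname{Im}(F\overline W^2)$. Expanding, and using $(z-\beta)^2+2\beta\overline{(z-\beta)}=F+1+\beta^2-2|\beta|^2$, we get

$$\begin{aligned}\Delta&=\operatorname{Im}(\bar\beta^2F^3)+|F|^2\operatorname{Im}\big((1+\beta^2-2|\beta|^2)\overline F\big)\\&=\big(4(\operatorname{Re}\bar\beta F)^2-|F|^2\big)\operatorname{Im}F.\end{aligned}$$

Consequently

$$|\Delta|\ge(1-p^2-q^2)\,|F|^2\,|\operatorname{Im}F|,\qquad\operatorname{Im}F=2(x+q)y.\tag{16}$$

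Put $\omega=u\overline{W(z')}$. By (15), $\Delta(z')=\operatorname{Im}(\omega^2)=2\operatorname{Re}\omega\operatorname{Im}\omega$. Since $z'=z-u$ and $\bar u^2u^2$ is real,

$$\operatorname{Im}\omega=\operatorname{Im}\Big(\bar u^2\big((z'-\beta)u+\beta\bar u\big)\Big)=\frac12\operatorname{Im}\big(\bar u^2F(z)\big)=\frac{\Delta(z)}{8J(z)^2}.$$

Define

$$\rho=\frac{|W|}{|\Delta|},\qquad\Gamma(z')=\frac{|\operatorname{Re}\omega|}{|\omega|}.$$

The number $\Gamma(z')$ is the same for both preimages, and it is less than $1$ where $\Delta(z')\ne0$. The formulas above give $\Gamma(z')\rho(z')=4J(z)^2/(|u||\Delta(z)|)$. By (15), almost everywhere,

$$\Gamma(z')\,\rho(z')\,|\det N'(z)|=2\rho(z).\tag{17}$$

As there are at most two preimages, a change of variables yields, for every measurable $\phi\ge0$,

$$\int(\phi\circ N)\,\rho\le\int\phi\,\Gamma\rho.\tag{18}$$

*Step 2: proof of (i).* From now on $\ell$ and $L$ include their points at infinity. Let $E\subset\mathbb{RP}^2$ be compact and disjoint from $\ell\cup L$. On $E$ we have $|\operatorname{Im}F|\ge c(1+|z|^2)$. By (16), $\rho=O((1+|z|)^{-3})$ there, so $\int_E\rho<\infty$. Put $I_k=\int(\mathbf 1_E\circ N^k)\rho$. By (18),

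$$\int(\mathbf 1_E\circ N^k)(1-\Gamma)\rho\le I_k-I_{k+1}.$$

The right sides have a finite sum, and $(1-\Gamma)\rho>0$ almost everywhere. So almost every orbit visits $E$ only finitely often. Exhausting the complement of $\ell\cup L$ by countably many such sets, we find that the limit set $\Omega\subset\mathbb{RP}^2$ of almost every orbit lies in $\ell\cup L$.

Suppose that such an orbit does not converge to a root. The roots are attracting, so the closed set $\Omega$ contains neither of them. By continuity, $N(\Omega\setminus\{A\})\subset\Omega$. Every finite point of $\ell$ other than $0$ and $A$ converges to a root, so it is not in $\Omega$.

Let $e$ be the point at infinity of $\ell$. If $e\in\Omega$, it is an isolated point of $\Omega$. Choose a closed neighborhood $O$ of $e$ with $O\cap\Omega=\{e\}$, and a smaller open one $O'$ with $N(O')\subset O$. The orbit visits $O\setminus O'$ only finitely often, so it eventually stays in $O$ and converges to $e$. This contradicts $N(z)=z/2+O(1)$, and hence $e\notin\Omega$.

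If $A\ne0$ then $N(0)=e$, so $0\notin\Omega$ either. Therefore $\Omega\subset L$, and the orbit is trapped.

*Step 3: proof of (ii).* The non-real roots are $\big(-q,\ p\pm i\sqrt{1-p^2-q^2}\big)$, and $J(-q,y)=y(y-p)$. The zero of $D$ is thus

$$a=\frac{-p}{\sqrt{1-p^2-q^2}}.$$

The inequality $a^2\le3$ is equivalent to $4p^2+3q^2\le3$. So (ii) follows from (i) and Theorem 2.

*Step 4: proof of (iii).* The basins are open because the roots are attracting. Suppose that an open disc $V$ meets neither of them. Remove from $V$ the countably many points whose orbit reaches $0$ or $A$. The remaining set $V'$ is connected, and every $N^k:V'\to\mathbb{RP}^2$ is continuous.

By (14), the unit circle is mapped to finite points of $\ell$. An orbit from $V'$ that met the circle would therefore converge to a root. So each set $N^k(V')$ lies on one side of the unit circle.

Now let $z=x+iy$ with $y\ne0$, and put $z_\pm=z\pm\sqrt{F(z)}$. Then

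$$\begin{aligned}(|z_+|^2-1)(|z_-|^2-1)&=|F-z^2|^2+1-2|z|^2-2|F|\\&=-2\big(|F|+\operatorname{Re}F\big)-4(1-p^2-q^2)y^2<0.\end{aligned}$$

So $z$ has at most one preimage on a prescribed side of the unit circle.

We use the notation of Step 1 of the proof of Theorem 2, which is valid for every real $a$. If the side is prescribed at each iteration, then in (10) only one branch contributes at each step. Each step multiplies the weight $|\eta|^\gamma$ by at most $\sup j_\pm\cdot\sup|\mu|^\gamma$, which is less than $3/4$ when $\gamma$ and $\delta$ are small. Hence the points that stay in $U$ and follow a given sequence of sides form a null set.

By (i), almost every point of $V$ is trapped. After some number $k$ of iterations it therefore lands in such a null set, which depends only on $k$. So $V$ is null, a contradiction. The basins are thus dense, and the last assertion follows from (ii). □

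The theorem extends to Jarratt's classical fourth order method [12],

$$x\longmapsto x-\tfrac12\big(3F'(y)-F'(x)\big)^{-1}\big(3F'(y)+F'(x)\big)u,\qquad y=x-\tfrac23u.$$

For quadratic $F$ we have $3F'(y)-F'(x)=2F'(x-u)$. The new iterate is then $x-u-F'(x-u)^{-1}Q(u)$, which equals $N(N(x))$ by (1). Theorems 1 and 3 therefore hold for this method as well.

## 6 Conclusions

Non-real roots of a quadratic system need not harm Newton's method, and their effect depends on their position. For planar systems of hyperbolic type with a simple non-real root, the parameters form the unit disc. Convergence holds almost everywhere exactly in the part of the disc where $4p^2+3q^2\le3$. In the two remaining crescents the method fails on a set of positive area, although every neighborhood of every starting point contains points from which it succeeds.

Three questions remain open. The lens condition has been proved necessary only for $n=2$. For planar systems that are not of hyperbolic type, Theorem 2 settles the behavior of each ghost line but does not exclude other attractors. Finally, the fourth and sixth order families of [1] do not reduce to iterates of Newton's map on quadratic systems, and our results do not cover them.
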